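\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LB}{\mathit{LB}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\mint}{\mathit{mint}}
\newcommand{\maxt}{\mathit{maxt}}

\begin{document}
\title{Approximation Thresholds for Oven Batching\\ with Machine Eligibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Approximation Thresholds for Oven Batching}
\institute{}
\maketitle

\begin{abstract}
In the Oven Scheduling Problem (OSP), jobs are grouped into batches subject to
attributes, oven capacities, processing time intervals and oven eligibility.
We ask how accurate a polynomial-time lower bound can be for the relaxation
that keeps these constraints and drops timing and setups. The number of ovens
is part of the input, and every job is eligible for at most $d\ge2$ of them.
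For the number of batches and for the total oven runtime, a compact linear
program is within a factor $d+2$ of the optimum, while factors below $d$ are
NP-hard under the Unique Games Conjecture. For the runtime of the busiest
oven, and assuming only $\mathrm P\ne\mathrm{NP}$, the approximation threshold
is exactly $d+1$ if jobs have unit size, and also if each attribute has a
single processing time. When arbitrary sizes and processing time intervals
occur together, the threshold rises to $d+\Theta(\sqrt d)$. Each bound comes
with an algorithm that constructs a batching of the stated quality.
\end{abstract}

\section{Introduction}

Heat treatment consumes much of the energy used in manufacturing electronic
components. A plant can reduce this consumption by letting several jobs share
one run of an oven. Which jobs may do so depends on their sizes, on the
durations they tolerate, and on the ovens for which they are qualified.

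Such batch scheduling problems have a large literature~\cite{fowler}. The Oven
Scheduling Problem (OSP) of Lackner et al.~\cite{lackner} contains all of these
restrictions. To judge solutions of instances that are too large for exact
methods, Da Ros, Lackner and Musliu~\cite{daros} derived lower bounds on the
number of batches and the total runtime. One of their bounds uses machine
eligibility. Another uses processing time intervals, through an extension of a
greedy algorithm by Finke et al.~\cite{finke}. The better of the two performs
well on benchmarks, but it has no worst-case guarantee. This raises the
question of how well any efficient bound can account for the restrictions
jointly.

Guarantees are known for parts of the problem. On one oven, the number of
batches can be approximated within a factor 2~\cite{myung}. Now let every job
have at most $d$ eligible ovens. Without capacities, the method of Gaur et
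al.~\cite{gaur} for rectangle stabbing gives a factor $d$. Even et
al.~\cite{even} obtain $3d$ for a related stabbing problem with unit demands
and arbitrary soft capacities. Without intervals, the case $d=2$ is capacitated
vertex cover with inseparable demands, for which Guha et al.~\cite{guha} give a
factor 3. For the makespan, even the case without batching is unresolved: its
threshold lies between $3/2$ and $2$~\cite{lst}, and between $3/2$ and $7/4$
for $d=2$~\cite{ebenlendr}. With job classes, setup times and unrestricted $d$,
the threshold is logarithmic~\cite{jansen}. We know of no earlier result that
treats sizes, intervals and bounded eligibility together.

This paper gives such results, along with hardness results that match them
exactly or in the leading terms. The contributions, for fixed $d\ge2$, are the
following:
\begin{itemize}
\item One compact linear program bounds the number of batches and the total
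runtime within a factor $d+2$. For unit-size jobs the factor is at most $d+1$
and at most $d+O(d\,2^{-d})$. Under the Unique Games Conjecture, no factor
below $d$ is possible.
\item For the runtime of the busiest oven, the threshold is exactly $d+1$ in
two settings, unless $\mathrm P=\mathrm{NP}$. The first is the unit-size
setting of~\cite{daros}. The second has arbitrary sizes and one processing time
per attribute, as in~\cite{dobson}. In particular, the threshold for $d=2$
is~3.
\item With both sizes and intervals, this threshold is $d+\Theta(\sqrt d)$,
unless $\mathrm P=\mathrm{NP}$. The combination of the two features therefore
costs an unbounded additive term that neither causes alone.
\end{itemize}
The bounds are valid for every OSP instance. The factors refer to the optimum
of the batching relaxation, which ignores timing and setups.

Section~\ref{sec:problem} defines this relaxation.
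Section~\ref{sec:bounds} presents the bounds and states the theorems.
Section~\ref{sec:round} turns the bounds into solutions, and
Section~\ref{sec:hard} shows that they cannot be improved much.
Section~\ref{sec:conclusion} lists open questions. Two proofs are placed in the
appendix.

\section{The Oven Scheduling Problem}\label{sec:problem}

We describe only the part of the OSP that concerns batching; the complete model
is in~\cite{lackner}. Oven $m$ has capacity $c_m$. Each of the $n$ jobs $j$ has
an attribute $a_j$, a size $s_j$, a \emph{window} $[\mint_j,\maxt_j]$ of
admissible processing times, and a set $\mathcal E_j$ of eligible ovens. All
numbers are positive integers. We assume $1\le|\mathcal E_j|\le d$, and
$s_j\le c_m$ for $m\in\mathcal E_j$.

A \emph{batch} is a set of jobs of one attribute, together with an oven and a
processing time $P$. The oven must be eligible for these jobs, their total size
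must not exceed its capacity, and $P$ must lie in all their windows. A
\emph{batching} partitions the jobs into batches. We may always lower $P$ to
the largest $\mint_j$ in the batch, so only times in
$\mathcal P=\{\mint_1,\dots,\mint_n\}$ are needed.

Let $b_m$ be the number of batches on oven $m$, and let $p_m$ be the sum of
their processing times. We study
\[
b=\sum_m b_m,\qquad p=\sum_m p_m,\qquad p_{\max}=\max_m p_m .
\]
Every OSP schedule induces a batching, so lower bounds for batchings hold for
schedules. The quantity $p_{\max}$ governs machine availability. If release
dates and setup times are zero and all ovens are available during $[0,A]$, a
feasible schedule exists exactly when some batching has $p_{\max}\le A$.

A lower bound has \emph{factor} $\rho$ if $\LB\le\OPT\le\rho\,\LB$ on all
instances, where $\OPT$ is the optimum over batchings. The \emph{threshold} of
an objective is the infimum of the factors attainable in polynomial time. Our
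hardness results are gap results, so they exclude approximation algorithms as
well. We write $[N]=\{1,\dots,N\}$ and $t^+=\max(t,0)$.

\subsection{Existing lower bounds for the OSP}

The eligibility bound of~\cite{daros} gives special treatment to jobs with one
eligible oven and to jobs that cannot share a batch. All other jobs are allowed
to use the largest capacity. The bound based on processing times does the same
for all jobs that can share a batch.

Consider three ovens of capacities $2,2,n$, with $n$ even. Take $n$ unit-size
jobs of one attribute, each with window $[1,1]$ and eligible for the first two
ovens. Both bounds give $b\ge1$ and $p\ge1$, whereas the optimum is $n/2$. The
program below returns $n/2$.

\section{Lower bounds on the optimal batching cost}\label{sec:bounds}

Let $x_{mrP}\ge0$ count the batches with oven $m$, attribute $r$ and time
$P\in\mathcal P$. Let $y_{jmP}\ge0$ indicate that job $j$ is processed on $m$
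for time $P$. This variable is zero unless $m\in\mathcal E_j$ and $P$ lies in
the window of $j$. Every batching gives a solution of
\begin{equation}\label{eq:lp}
\sum_{m,P}y_{jmP}=1,\qquad y_{jmP}\le x_{m a_jP},\qquad
\sum_{j:\,a_j=r}s_jy_{jmP}\le c_mx_{mrP}.
\end{equation}
We may assume $x_{mrP}\le n$. Put $b_m(x)=\sum_{r,P}x_{mrP}$ and
$p_m(x)=\sum_{r,P}P\,x_{mrP}$.

\subsection{Number of batches and cumulative batch processing time}

Let a batch of time $P$ cost $w(P)$, where $w\ge0$ is nondecreasing. The
choices $w(P)=1$ and $w(P)=P$ give $b$ and $p$. Let $\LB_w$ be the minimum of
$\sum w(P)x_{mrP}$ subject to~\eqref{eq:lp}.

\begin{theorem}\label{thm:sum}
Let $d\ge2$. A batching of expected cost at most $(d+2)\LB_w$ can be computed
in randomized polynomial time. For unit-size jobs, the factor $d+2$ can be
replaced by $d+\min\{1,\,36\,d\,2^{-d}\}$.
\end{theorem}

\subsection{Runtime of the busiest oven}

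Let $\LB_{\max}$ be the least integer $A$ for which~\eqref{eq:lp} has a
solution with $p_m(x)\le A$ for all $m$ and $x_{mrP}=0$ for all $P>A$. It is
found by binary search.

\begin{theorem}\label{thm:exact}
Fix $d\ge2$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] For unit-size jobs, every solution of~\eqref{eq:lp} can be turned
in polynomial time into a batching with $b_m\le(d+1)b_m(x)$ and
$p_m\le(d+1)p_m(x)$ for all ovens $m$ simultaneously. In particular,
$\LB_{\max}$ has factor $d+1$.
\item[(b)] Suppose that sizes are arbitrary and all jobs of attribute $r$ have
the same window $[P_r,P_r]$. Then a lower bound on $p_{\max}$, and a batching
within a factor $d+1+\varepsilon$ of it, can be computed in polynomial time.
\item[(c)] Approximating $p_{\max}$ within $d+1-\varepsilon$ is NP-hard, even
if all sizes and all processing times equal~1.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:root}
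Fix $d\ge2$, and allow arbitrary sizes and windows.
\begin{enumerate}
\item[(a)] A batching with $p_{\max}\le(d+2\sqrt d+4)\LB_{\max}$ can be
computed in polynomial time.
\item[(b)] For $d\ge4$, approximating $p_{\max}$ within $d+\sqrt{d/6}-3$ is
NP-hard.
\end{enumerate}
\end{theorem}

\section{Turning lower bounds into solutions}\label{sec:round}

\subsection{Opening batches on a grid}

Opening points at regular distances along a fractional solution is a standard
method for stabbing intervals. Here we keep all eligible ovens of a job in
play, and show that the job loses at most one unit of coverage on each.

Fix a solution of~\eqref{eq:lp} and a \emph{stretch} $\lambda$. For every oven
$m$ and attribute $r$, form a \emph{line} $(0,L]$ from consecutive left-open
segments of lengths $\lambda x_{mrP}$, in order of decreasing $P$. Let $P(u)$
be the processing time of the segment that contains $u$.

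For a job $j$ of attribute $r$, put $f_{jm}(u)=y_{jmP(u)}/x_{mrP(u)}$ on this
line and $f_{jm}=0$ outside it. Let $H_{jm}$ be the set of positions $u$ for
which $P(u)$ lies in the window of $j$. It is an interval, and $f_{jm}$
vanishes outside it. With $z_{jm}=\int f_{jm}$, the constraints give
\[
0\le f_{jm}\le1,\qquad \sum_{j:\,a_j=r}s_jf_{jm}\le c_m,\qquad
\sum_m z_{jm}=\lambda .
\]

Give every line a \emph{phase} $\theta\in(0,1]$. Its \emph{grid points} are the
elements of $(\theta+\Z)\cap(0,L]$. A grid point $v$ represents a batch with
oven $m$, attribute $r$ and time $P(v)$. The \emph{share} of a job $j$ of this
attribute in $v$ is
\[
q_{jv}=\int_{v-1/2}^{v+1/2}f_{jm}(u)\,du\quad\text{if }v\in H_{jm}.
\]
All other shares are zero. The \emph{loss} of $j$ on $m$ is
$\Delta_{jm}=z_{jm}-\sum_{v\text{ on }m}q_{jv}$.

\begin{lemma}\label{lem:grid}
The grid has the following properties.
\begin{enumerate}
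\item[(i)] $\sum_j s_jq_{jv}\le c_m$ for every grid point $v$ on oven $m$.
\item[(ii)] $0\le\Delta_{jm}\le1$, and hence $\sum_vq_{jv}\ge\lambda-d$. For a
uniformly random phase, $\E\Delta_{jm}\le1/4$.
\item[(iii)] If $\theta=1$, the grid points of a line cost at most
$\lambda\sum_Pw(P)x_{mrP}$, for every nondecreasing $w\ge0$. For a uniformly
random phase, this is their expected cost.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), integrate the capacity constraint over an interval of length one.

For (ii), let $H_{jm}=(l,h]$. A position $u\in H_{jm}$ contributes to the loss
only if the nearest point of $\theta+\Z$ is outside $H_{jm}$. Such positions
are within distance $1/2$ of an end, so their total measure is at most one. For
a random phase, the event has probability at most
$(\frac12-(u-l))^++(\frac12-(h-u))^+$. This integrates to at most $1/4$.

For (iii), the function $w(P(u))$ is nonincreasing in $u$. Thus
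$w(P(v))\le\int_{v-1}^vw(P(u))\,du$ for $v=1,\dots,\lfloor L\rfloor$. For a
random phase, the expected sum over the grid is the integral over the line.
\qed
\end{proof}

\subsubsection{Unit-size jobs: proof of Theorem~\ref{thm:exact}(a).}
Take $\lambda=d+1$ and all phases equal to one. The shares of each job sum to
at least one, and the shares at a grid point on $m$ sum to at most $c_m$. By
integrality of network flows, every job can be assigned to a grid point where
its share is positive, with at most $c_m$ jobs per point. This is a batching.
Lemma~\ref{lem:grid}(iii) gives both estimates on every oven. \qed

\subsection{Total cost: proof of Theorem~\ref{thm:sum}}

Take a solution of cost $\LB_w$, stretch $\lambda=d$, and independent uniform
phases. The grid points have expected cost $d\,\LB_w$.

Fix a job $j$ and an oven $m$ with $z_{jm}>0$. Write $H_{jm}=(l,h]$ and
$\zeta_m=\min(1,z_{jm})$, so that $h-l\ge\zeta_m$. Oven $m$ makes an
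\emph{offer} to $j$ if a grid point lies in $(h-\zeta_m,h]$. This has
probability $\zeta_m$, and the offered point is then uniform in that interval.
Since $f_{jm}\le1$ and $w(P(u))$ is nonincreasing, its conditional expected
cost is at most
\[
\bar w_{jm}=\frac1{z_{jm}}\int f_{jm}(u)\,w(P(u))\,du
=\frac d{z_{jm}}\sum_Pw(P)y_{jmP}.
\]
Some oven has $z_{jm}\ge1$ and therefore always makes an offer.

\subsubsection{Arbitrary sizes.}
Order the ovens of $j$ by nondecreasing $\bar w_{jm}/c_m$, and let $j$ accept
the first offer in this order. A nonempty set $S$ of its ovens makes an offer
with probability at least $\max_{m\in S}\zeta_m\ge\sum_{m\in S}z_{jm}/d$. Apply
this to the prefixes of the order. It shows that the accepted oven is
stochastically no later than an oven drawn with probabilities $z_{jm}/d$.

By independence, conditioning on the acceptance of an offer does not change the
distribution of the offered point. The accepted point $v$ and its oven $m(v)$
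thus satisfy
\[
\E\,\frac{w(P(v))}{c_{m(v)}}\le\sum_m\frac{z_{jm}}d\cdot\frac{\bar w_{jm}}{c_m}
=\sum_{m,P}\frac{w(P)y_{jmP}}{c_m}.
\]
Pack the jobs at each grid point by First Fit. Jobs of total size $V$ need at
most $1+2V/c_m$ batches. By~\eqref{eq:lp}, the expected cost is at most
\[
d\,\LB_w+2\sum_{j,m,P}\frac{s_jw(P)y_{jmP}}{c_m}\le(d+2)\LB_w .
\]

\subsubsection{Unit sizes.}
The factor $d+1$ follows from the proof of Theorem~\ref{thm:exact}(a). For the
other estimate, give each job a \emph{home oven} with $z_{jm}\ge1$. Call the
job \emph{poor} if its shares sum to less than two. In that case its losses on
the other ovens sum to more than $d-3$. Convexity gives
$\E\,3^{\Delta_{jm}}\le1+2\,\E\Delta_{jm}\le3/2$. By Markov's inequality,
conditional on any phase of its home line, the job is poor with probability at
most
\[
3^{3-d}(3/2)^{d-1}=18\cdot2^{-d}.
\]

Send every poor job to the point offered by its home oven. Distribute every
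other job fractionally, using at most half of each share. At a point that
receives $V$ poor jobs, open $\lceil\frac12+V/c_m\rceil\le1+2V/c_m$ batches.
These hold the fractional assignment, and hence also an integral one. On the
home oven, $\bar w_{jm}\le d\sum_Pw(P)y_{jmP}$. The expected cost is therefore
at most $d\,\LB_w+2\cdot18\cdot2^{-d}\,d\,\LB_w$. \qed

\subsection{Busiest oven with arbitrary sizes}

We use the rounding of Shmoys and Tardos~\cite{st} in the following form.

\begin{lemma}\label{lem:st}
Let every job have finitely many options, with positive weights that sum to
one. Each option has a nonnegative key and belongs to one group. In polynomial
time, one option per job can be selected so that the following holds in every
group and for every $t$: the number of selected options with key at least $t$
is at most the total weight of all options with key at least $t$, rounded up.
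\end{lemma}

\begin{proof}
Sort each group by nonincreasing key and cut its total weight into consecutive
slots of weight one, the last possibly smaller. The weights form a fractional
matching between jobs and slots that covers all jobs. Take an integral matching
in its support that does so. \qed
\end{proof}

Let $\psi\ge0$ be a nondecreasing function of the key. Integrating over its
level sets shows that, in every group,
\begin{equation}\label{eq:st}
\sum_{\text{selected}}\psi\ \le\ \max\psi+\sum_{\text{all}}\text{weight}\cdot\psi .
\end{equation}
Theorem~\ref{thm:exact}(b) is derived from this lemma in
Appendix~\ref{app:family}.

\subsubsection{Proof of Theorem~\ref{thm:root}(a).}
Take a solution for $A=\LB_{\max}$. Put $\kappa=\lceil\sqrt d\rceil$ and
$\lambda=d+\kappa+1$, and let all phases be one. The shares of a job sum to at
least $\kappa+1$. Choose weights $g_{jv}\le q_{jv}/(\kappa+1)$ that sum to one.

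Call $j$ \emph{large on $m$} if $s_j>c_m\kappa/(\kappa+1)$. At a grid point $v$
on $m$ we have $\sum_js_jg_{jv}\le c_m/(\kappa+1)$. The large jobs thus have
total weight at most $1/\kappa$ there. Apply Lemma~\ref{lem:st} to the options
$(j,v)$, with two kinds of groups.
\begin{itemize}
\item For each grid point $v$, one group contains the options $(j,v)$ in which
$j$ is not large, with key $s_j$. By~\eqref{eq:st}, the selected jobs fit into
the batch of $v$.
\item For each oven $m$, one group contains all options $(j,v)$ on $m$ in which
$j$ is large, with key $P(v)$. Each selected job receives a new batch of time
$P(v)$. By~\eqref{eq:st}, these batches last at most $A+\lambda A/\kappa$ in
total.
\end{itemize}
The batches of the grid last at most $\lambda A$ on each oven. Since
$\kappa\ge2$,
\[
\frac{p_m}A\le1+\lambda\Bigl(1+\frac1\kappa\Bigr)
=d+3+2\sqrt d+\frac{(\kappa-\sqrt d)^2+1}{\kappa}\le d+2\sqrt d+4 .
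\]
This proves the claim. \qed

\section{Limits on the quality of lower bounds}\label{sec:hard}

\subsection{Total cost}

Known results suffice here. Given a $d$-uniform hypergraph, make each vertex an
oven of capacity $n$. Make each edge a unit-size job with window $[1,1]$,
eligible for its vertices, and use one attribute. The optimal $b$ and $p$ equal
the size of a minimum vertex cover. Factors below $d-1$ are thus NP-hard for
$d\ge3$~\cite{dgkr}, and so are factors below $d$ under the Unique Games
Conjecture~\cite{kr}. For $d=2$, a recent preprint removes the need for the
conjecture~\cite{openai}.

\subsection{Forcing jobs onto one oven}

To exceed $d$ for the busiest oven, we force a whole collection of jobs onto
one oven. The tool is a hardness lemma with the following fixed data:
\begin{itemize}
\item a finite set $\Omega$ of \emph{states};
\item a finite set $T$ of \emph{tests}, with a set $O_t\subseteq\Omega$ for
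each $t\in T$;
\item a finite set $K$ of \emph{columns}, and a nonempty list of subsets of $K$
called \emph{patterns};
\item a number $Q$ of \emph{rows}.
\end{itemize}
A vector $(\omega_k)_{k\in K}$ of states \emph{passes} $t$ if
$\{k:\omega_k\in O_t\}$ contains a pattern. An \emph{array} over a set $V$
consists of a test and a $[Q]\times K$ matrix with entries in $V$. Entries may
repeat.

\begin{lemma}\label{lem:force}
Suppose that, for some $\gamma$, every column lies in at most a fraction
$\gamma$ of the patterns, and $|O_t|>\gamma|\Omega|$ for every test $t$. From a
Boolean formula one can construct, in polynomial time, a set $V$ and a family
of arrays over $V$ with these properties.
\begin{description}
\item[Yes.] If the formula is satisfiable, there is a map $\sigma:V\to\Omega$
under which, in every array, at most one row fails the test of the array.
\item[No.] Otherwise, for every map $\tau:V\to T$, there is an array all of
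whose entries are mapped to its test.
\end{description}
\end{lemma}

The proof is in Appendix~\ref{app:force}. In the applications, a state
describes the batches that an oven runs, and $\tau$ records a kind of batch
that the oven lacks.

\subsection{The threshold $d+1$: proof of Theorem~\ref{thm:exact}(c)}

A cluster of $c+1$ jobs needs two batches of capacity $c$, but only one batch
if a single job goes elsewhere. We arrange that $d+1$ such clusters normally
need two batches in total in the Yes case, and $2(d+1)$ batches in the No case.

For a large integer $Q$, put
\[
A=2Q+2d,\qquad N=(d+1)A-1,\qquad B=(d+1)Q .
\]
Choose $c$ so large that $\gamma=\frac1{d+1}+\frac1{c+1}<A/N$. Apply
Lemma~\ref{lem:force} with $Q$ rows and these data.
\begin{itemize}
\item The states are the subsets of $[N]$ of size $A$.
\item A test consists of $t\in[N]$ and distinct numbers
$\mu_1,\dots,\mu_B\in[BN]$. Its set consists of the states that contain $t$,
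and has density $A/N$.
\item The columns are the triples $(i,e,k)\in\Z_{d+1}\times[c+1]\times[d-1]$.
For each $(\phi,e^*)\in\Z_{d+1}\times[c+1]$ there is a pattern. It contains the
columns with $k\equiv i+\phi\pmod{d+1}$ or $e=e^*$.
\end{itemize}

\subsubsection{The instance.}
All sizes and processing times are one, and the attributes are the pairs
$(t,\mu)\in[N]\times[BN]$. For each $v\in V$ and $\mu\in[BN]$ there is a
\emph{shared oven} $(v,\mu)$ of capacity $n$. Each array has a \emph{private
oven} of capacity $c$.

Consider an array with test $(t,\mu_1,\dots,\mu_B)$. Number the pairs formed by
a row and an element $i\in\Z_{d+1}$ from 1 to $B$. Pair number $\beta$ gives a
\emph{cluster} of $c+1$ jobs with attribute $(t,\mu_\beta)$. Job $e$ of the
cluster is eligible for the private oven. It is also eligible for the ovens
$(v,\mu_\beta)$, where $v$ ranges over the entries of the row in the columns
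$(i,e,1),\dots,(i,e,d-1)$.

\subsubsection{Satisfiable formula.}
Oven $(v,\mu)$ runs one batch of attribute $(t,\mu)$ for each $t\in\sigma(v)$.
Every job joins such a batch if it can. In a passing row, this removes $d-1$
clusters entirely and at least one job from each of the other two. The row thus
needs at most two batches on the private oven. A failing row needs at most
$2(d+1)$. Every private oven therefore runs at most $2(Q-1)+2(d+1)=A$ batches,
and $p_{\max}\le A$.

\subsubsection{Unsatisfiable formula.}
Suppose that $p_{\max}<2B$. Since $2B\le N$, each shared oven $(v,\mu)$ has no
batch of attribute $(t,\mu)$ for some $t$. For fixed $v$, the same $t$ occurs
for $B$ values of $\mu$, and this defines a test $\tau(v)$.
Lemma~\ref{lem:force} gives an array none of whose jobs is on a shared oven.
Its $B$ clusters have distinct attributes, so its private oven runs at least
$2B$ batches. This is a contradiction.

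The gap is $2B/A=(d+1)Q/(Q+d)$, which tends to $d+1$. \qed

\subsection{The square root term: proof of Theorem~\ref{thm:root}(b)}

The second construction uses jobs with short windows to force about $d$ times
too many batches on an oven. It then forces large jobs onto the same oven, each
of which costs at least half an additional batch. For a large integer $Q$, put
\[
\kappa=\lceil\sqrt{d/6}\,\rceil,\quad \Lambda=d-1+\kappa,\quad
A=3(\kappa Q+\Lambda),\quad N=\Lambda A-1,\quad D=2d-3 .
\]
A \emph{position} $u\in[AD]$ stands for the processing time $QAD+u$. All
processing times are then within a factor $1+1/Q$ of one another, so it
suffices to count batches. We apply Lemma~\ref{lem:force} twice to the same
formula.

\subsubsection{First system.}
The states are the subsets of $[N]$ of size $A$. The tests are the elements
$t\in[N]$, and $O_t$ consists of the states that contain $t$. There are $Q$
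rows. The columns are $(i,k)\in\Z_\Lambda\times[d-1]$. For each
$\phi\in\Z_\Lambda$, one pattern consists of the columns with
$k\equiv i+\phi\pmod\Lambda$. The lemma applies because $1/\Lambda<A/N$. Call
its set $V_1$.

A row and a value of $i$ determine a \emph{list} of $d-1$ entries, so an array
has $\Lambda Q$ lists. In the Yes case, at most $\kappa(Q-1)+\Lambda\le A/3$
lists of an array with test $t$ have no entry whose state contains $t$.

\subsubsection{Second system.}
The states are the residues $\phi\in\Z_{3D}$. State $\phi$ describes $A$
batches, at the positions congruent to $\phi$ modulo $D$. The $A/3$ batches at
positions congruent to $\phi$ modulo $3D$ are \emph{reserved}. There are two
kinds of tests:
\begin{itemize}
\item two consecutive positions, whose set consists of the states with a batch
there;
\item three consecutive positions, whose set consists of the states with an
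unreserved batch there.
\end{itemize}
Both kinds of sets have density $2/D$. There are $N$ rows and $d-1$ columns,
and the patterns are the single columns. The lemma applies because
$1/(d-1)<2/D$. Call its set $V_2$.

\subsubsection{The instance.}
Every element of $V_1$ is a \emph{shared oven}. For each array $\Gamma$ of the
first system, with test $t$, create the following ovens and jobs. All these
jobs have attribute $t$.
\begin{itemize}
\item Create one \emph{working oven} for every element of $V_2$.
\item For each of these working ovens and each list of $\Gamma$, create a
\emph{large job}. It is eligible for the working oven and the shared ovens in
the list. Its window contains all positions.
\item For each array of the second system, create a \emph{sink oven} and one
job per row. The job is eligible for the sink and the working ovens in its row.
Its window is the test of the array. It is \emph{tiny} if the window has two
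positions, and \emph{medium} if it has three.
\end{itemize}

Let $h$ be the total number of tiny jobs. Working ovens have capacity
$c=(h+1)(n+2)$. Tiny, medium and large jobs have sizes $1$, $h+1$ and $c-h$.
A batch of a working oven thus has room for all tiny and medium jobs, or for
all tiny jobs and one large job. It has no room for a large job together with a
medium job or another large job. Shared ovens have capacity $nc$. The capacity
of a sink is the size of one of its jobs.

\subsubsection{Satisfiable formula.}
A shared oven runs one batch for each attribute in its state, and large jobs
join these batches whenever they can. This leaves at most $A/3$ large jobs for
each working oven. The working oven runs the batches of its state and puts
these jobs into the reserved ones. Each tiny or medium job of a passing row
finds a suitable batch on a working oven. Each sink receives at most one job.
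No oven runs more than $A$ batches.

\subsubsection{Unsatisfiable formula.}
Suppose that every oven runs fewer than $N$ batches. Each shared oven then
lacks some attribute. The first system gives an array $\Gamma$ none of whose
large jobs is on a shared oven. Every working oven of $\Gamma$ therefore runs
exactly $\Lambda Q$ batches that contain a large job. Call its other batches
\emph{free}.

We claim that some working oven of $\Gamma$ has a batch among any two
consecutive positions and a free batch among any three. Otherwise, map each of
these ovens to a test that it violates. The second system then gives an array
whose $N$ jobs must all go to its sink. They need $N$ batches, which is a
contradiction.

Let such an oven have $F$ free batches. Removing their positions from $[AD]$
leaves at most $F+1$ runs of consecutive positions. Each run has length at most
two, and a run of length two contains a batch with a large job. Hence
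$AD\le F+(F+1)+\Lambda Q$. The oven runs
\[
F+\Lambda Q\ge\tfrac12(AD-1+\Lambda Q)
\]
batches.

In every batching, some oven thus runs at least
$\min\{N,\frac12(AD-1+\Lambda Q)\}$ batches. As $Q\to\infty$, the gap tends to
\[
\min\Bigl\{\Lambda,\ d-\frac32+\frac{\Lambda}{6\kappa}\Bigr\}.
\]
With $\xi=\sqrt{d/6}$, we have $\Lambda\ge d-1+\xi$ and
$\Lambda/(6\kappa)\ge\xi^2/(\xi+1)>\xi-1$. The limit exceeds $d+\xi-3$, so a
fixed large $Q$ proves the statement. \qed

\section{Conclusion}\label{sec:conclusion}

Eligibility, capacities and processing time windows can be handled in one lower
bound whose worst-case factor has the optimal leading term $d$. For the busiest
oven, the threshold is exactly $d+1$ with unit sizes or with one processing
time per attribute, and it is $d+\Theta(\sqrt d)$ in general.

Several questions remain open. We have not determined the constant in front of
$\sqrt d$. For the total cost with arbitrary sizes, an additive gap of two
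remains under the Unique Games Conjecture. The hardness proofs use many ovens,
so better factors may be possible when their number is fixed. The bounds have
not been evaluated on benchmarks, and they do not address tardiness or
sequence-dependent setups.

\appendix
\section{Appendix}

\subsection{Proof of the bound for one processing time per
attribute}\label{app:family}

We prove Theorem~\ref{thm:exact}(b) with a stronger program. It has a variable
$x_{mC}\ge0$ for every feasible batch $C$ on oven $m$, whose time we denote by
$P_C$:
\[
\min A\quad\text{subject to}\quad \sum_m\sum_{C\ni j}x_{mC}\ge1\ \ \forall j,
\qquad \sum_CP_Cx_{mC}\le A\ \ \forall m .
\]
The dual maximizes $\sum_j\alpha_j$ over $\alpha,\beta\ge0$ with
$\sum_m\beta_m\le1$ and $\sum_{j\in C}\alpha_j\le P_C\beta_m$. For any
$\delta>0$, a knapsack approximation scheme either finds a violated batch
constraint or shows that $\alpha/(1+\delta)$ satisfies all of them. The
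ellipsoid argument of~\cite{kk} therefore gives a primal solution of polynomial
support whose value $A$ is within $1+\delta$ of optimal.

Take $\delta=\varepsilon/(d+1)$ and the lower bound $A/(1+\delta)$. It remains
to construct a batching with $p_{\max}\le(d+1)A$.

Put $z_{jm}=(d+1)\sum_{C\ni j}x_{mC}$. Then $\sum_m(z_{jm}-1)^+\ge1$. Choose
weights $g_{jm}\le(z_{jm}-1)^+$ that sum to one. Apply Lemma~\ref{lem:st} with
one group per oven and attribute, and with sizes as keys.

Fix a nonempty group, drop the index $m$, and scale the capacity to one. Let
$G$ be the set of jobs with positive weight in the group, so that
$z_j\ge1+g_j$ for $j\in G$. Let $S\subseteq G$ be the set of selected jobs.
Let $L$ be $d+1$ times the sum of the variables $x_C$ of this oven and
attribute. We have $L>1$, and it suffices to pack $S$ into at most $L$ batches.

\subsubsection{The case $L<2$.}
We show that $S$ fits into one batch. Let $D=s(G)-1$, and assume $D>0$. As in
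the knapsack cover inequalities~\cite{carr}, put $\psi_j=\min(s_j,D)$. Every
feasible batch $C$ satisfies $\psi(G\setminus C)\ge D$. Hence
$\sum_{j\in G}(L-z_j)\psi_j\ge LD$. Also $\psi(G)\ge D$, so
\[
\sum_{j\in G}(1-g_j)\psi_j\ge\sum_{j\in G}(2-z_j)\psi_j\ge LD+(2-L)D=2D .
\]
By~\eqref{eq:st}, $\psi(S)\le D+\sum_{j\in G}g_j\psi_j$. Therefore
$s(G\setminus S)\ge\psi(G\setminus S)\ge D$, and $s(S)\le1$.

\subsubsection{The case $L\ge2$.}
Pack $S$ by First Fit Decreasing. We may assume that it uses $k\ge3$ batches.
Let $s^*$ be the largest size in $S$, and let $s^\circ$ be the size of the job
that opens the last batch. Define a nondecreasing function by
\[
\psi(t)=\begin{cases}0&\text{if }t<s^\circ,\\
t&\text{if }s^\circ\le t\le1-s^\circ,\\ 1&\text{otherwise.}\end{cases}
\]
In every feasible batch, the values of $\psi$ sum to at most one.

Let $N_t$ count the selected jobs of size at least $t$. Lemma~\ref{lem:st}
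gives
\[
\sum_{j\in G:\,s_j\ge t}z_j\ \ge\ N_t+\sum_{j\in G:\,s_j\ge t}g_j\ \ge\ 2N_t-1 .
\]
Integrating over the level sets of $\psi$ yields
\begin{equation}\label{eq:ffd}
L\ge\sum_{j\in G}z_j\psi(s_j)\ge2\sum_{j\in S}\psi(s_j)-\psi(s^*).
\end{equation}

Consider the packing just after the last batch is opened. All its jobs have
size at least $s^\circ$, so $\psi(s_j)\ge s_j$ for them. The first batch,
together with the term $-\psi(s^*)$, contributes at least one to the right side
of~\eqref{eq:ffd}. This is clear if $s^*>1-s^\circ$. Otherwise the first batch
contains a second job and has total size above $1-s^\circ$, so its contribution
exceeds $(1-s^\circ)+s^\circ$.

Any two of the other $k-1\ge2$ batches have combined size above one. These
batches therefore contribute more than $k-1$. Thus $L\ge k$. \qed

\subsection{Proof of Lemma~\ref{lem:force}}\label{app:force}

The reduction uses long codes, as do the hardness proofs for hypergraph vertex
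cover~\cite{dgkr}. The idea of combining many blocks, of which only one may
fail, is from Guruswami and Lee~\cite{gl}. The coupling below is a one-sided
version of an argument by Marton~\cite{marton}.

A Label Cover instance is a bipartite graph with sides $U$ and $W$, with a map
$\pi_e:[R]\to[R]$ for each edge $e=uw$. A labeling $\ell$ satisfies $e$ if
$\pi_e(\ell(u))=\ell(w)$. For every $\delta>0$ there are a constant $R$ and a
polynomial-time reduction from satisfiability with the following
property~\cite{almss,raz}. A satisfiable formula gives an instance in which all
edges can be satisfied. An unsatisfiable formula gives one in which no labeling
satisfies more than a fraction $\delta$ of the edges.

We use this reduction with
\[
\eta=\min_{t\in T}\frac{|O_t|}{|\Omega|}-\gamma>0,\qquad
S=1+\frac{|K|\ln|T|}{2\eta^2},\qquad \delta<\frac1{(SQ|T|)^2}.
\]

\subsubsection{Construction.}
Let $V=U\times\Omega^R$. A \emph{row at $u$} is a tuple $((u,X^k))_{k\in K}$ of
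elements of $V$. A label $i\in[R]$ is \emph{exceptional} for this row and a
test $t$ if $(X^k_i)_{k\in K}$ fails $t$.

Choose a test $t$, a vertex $w\in W$, edges $e_1,\dots,e_Q$ at $w$ (repetitions
are allowed), and a row at the other end of each edge. Project the exceptional
labels of each row by the map of its edge. Include the resulting array if the
$Q$ projected sets are pairwise disjoint. Since $R$ and the data are constant,
the number of arrays is polynomial.

\subsubsection{The Yes case.}
Let $\ell$ satisfy all edges, and put $\sigma(u,X)=X_{\ell(u)}$. If a row at
$u$ fails, then $\ell(u)$ is exceptional for it, and $\ell(w)$ lies in its
projected set. This happens for at most one row of an array.

\subsubsection{The No case.}
Fix $\tau$. For each $u$ choose a test $t=t(u)$ such that
$M=\{X:\tau(u,X)=t\}$ has density at least $1/|T|$ in $\Omega^R$. We first show
that some row at $u$, with all $X^k\in M$, has at most $S$ exceptional labels.

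Let $X$ be uniform on $M$. Put $o=|O_t|/|\Omega|$ and
$o_i=\Pr[X_i\in O_t\mid X_1,\dots,X_{i-1}]$. The relative entropy of $X$ with
respect to the uniform distribution on $\Omega^R$ is at most $\ln|T|$. The
chain rule and Pinsker's inequality give
\[
2\sum_{i=1}^R\E(o_i-o)^2\le\ln|T| .
\]
The expected number of indices with $o_i<\gamma$ is thus at most
$\ln|T|/(2\eta^2)$.

Fix a column $k$, and let $\gamma_k\le\gamma$ be the fraction of patterns that
contain it. Generate $X$ coordinate by coordinate from independent uniform
numbers $\xi_i\in[0,1]$. Let $X_i\in O_t$ exactly when $\xi_i\le o_i$, and use
fresh randomness to choose its value with the correct conditional distribution.
Put $Y_i=1$ if $\xi_i\le\gamma_k$, and $Y_i=0$ otherwise. The $Y_i$ are
independent and have mean $\gamma_k$. Moreover, $Y_i=1$ and $X_i\notin O_t$
together imply $o_i<\gamma$.

Now draw $R$ independent uniform patterns. For each column $k$, let $Y^k_i$
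indicate whether pattern number $i$ contains $k$. Then $Y^k$ is distributed
like $Y$. Draw $X^k\in M$ from the conditional distribution of $X$ given
$Y=Y^k$. A label $i$ can be exceptional only if $Y^k_i=1$ and $X^k_i\notin O_t$
for some $k$. The expected number of exceptional labels is therefore at most
$S$. Fix a row with at most $S$ of them, and call their set $I_u$.

Choose $w$ with probability proportional to its degree, and choose two
independent uniform edges $e=uw$ and $e'=u'w$. We claim that
\[
\Pr[\pi_e(I_u)\cap\pi_{e'}(I_{u'})\ne\emptyset]\le S^2\delta .
\]
To see this, label each $u$ with a uniform element of $I_u$. Independently,
label each $w$ by choosing a uniform edge $e'=u'w$ and projecting a uniform
element of $I_{u'}$. Use arbitrary labels when these sets are empty. The
expected fraction of satisfied edges is at least the displayed probability
divided by $S^2$, which proves the claim.

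Finally, choose $w$ as before, along with $Q|T|$ independent edges at $w$. By
the union bound and the choice of $\delta$, their projected sets are pairwise
disjoint with positive probability. In such an outcome, $Q$ of the edges lead
to vertices with the same test $t(u)$. Their fixed rows form an array of the
construction, and $\tau$ maps all its entries to its test. \qed

\end{document}
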